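# A Square-Root Law for Unmixing Overlapping Lorentz PSFs with Known Line Strengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recovery of the concentrations and line widths of $p\ge2$ species from a sum of Lorentz lines, observed on the whole real axis, is studied. The widths are unknown and at most 2. The line positions are known and $\Delta$-separated, and the line strengths are known and lie in $[1,\kappa]$, where $\kappa\ge 2$. Let $q=p\lceil\log_2\kappa\rceil$, and let $q\Delta$ be below an absolute constant. The worst-case stability constant is shown to lie between $\exp(-C\sqrt{q\log q/\Delta})$ and $\exp(-c\sqrt{q/\Delta})$. The lower bound is global and independent of the number of lines. Bounds of the same form hold for the worst-case radius of the strong basin of attraction of least squares, when the parameters are of order one and there are at most $\exp\sqrt{q/\Delta}$ lines. With free amplitudes, the stability constant can be as small as $\exp(-c/\Delta)$.

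## I. Introduction

In point spread function (PSF) unmixing, a recording is the sum of several spike trains, each blurred by its own unknown kernel. In laser-induced breakdown spectroscopy (LIBS), the trains are the emission lines of chemical species, and their positions are tabulated.

Michelena, Ferreira Da Costa and Picheral [1] fit one width per species and one free amplitude per line. They bound from below the radius on which the least squares loss is strongly convex, using coherence functions of the minimal separation $\Delta$. The analysis is extended to variable projection in [2] and to general separable models in [3], where the basin is observed numerically to collapse as $\Delta\to0$. With free amplitudes, exponential ill-conditioning below the resolution limit is classical [5], [6].

However, the amplitudes in LIBS are not free. They are modeled in [1] as $\boldsymbol\eta=\boldsymbol A\boldsymbol\nu$, where $\boldsymbol\nu$ holds the concentrations and $\boldsymbol A$ is available beforehand. The guarantee of [1] does not use this relation. The recent method [4] ties intensities to concentrations through a physical model, and evaluates a Cramér–Rao bound for each spectrum. To our knowledge, the worst-case gain from knowing $\boldsymbol A$ has not been determined.

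The closest results concern polynomials with constrained coefficients. Borwein and Erdélyi [7] show that a polynomial whose constant coefficient has the largest modulus, equal to 1, reaches $e^{-C/a}$ on every arc of length $a$ of the unit circle. Borwein, Erdélyi and Kós [8], [9] obtain sharp square-root laws for the order of vanishing at 1, in terms of the ratio of the first coefficient to the largest. This corresponds to lines on a grid with one common, known width. In unmixing, the widths differ and are unknown. Moreover, the coefficients are *differences* of concentrations, so their ratios are uncontrolled.

### A. Contributions and Organization of the Paper

We determine how far knowledge of $\boldsymbol A$ can improve the guarantees for overlapping Lorentz lines, the PSF class used in the experiments of [1]. Theorem 1 is a global stability inequality for arbitrary separated supports, and Corollary 1 converts it into a strong basin of attraction. Theorem 2 gives a nearly matching example. For a fixed number of species and a fixed range of strengths, the optimal exponent has order exactly $\Delta^{-1/2}$. Its dependence on those two quantities is determined up to a factor $\sqrt{\log q}$.

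Section II states the results, and Sections III and IV prove them. Section V treats noise and instrumental broadening, and Section VI concludes.

### B. Problem Formulation

Let $g(\theta,t)=\theta/(\pi(\theta^2+t^2))$, and fix $p\ge2$, $\kappa\ge2$ and $\Delta>0$. A *catalog* assigns to each species $j\in\{1,\dots,p\}$ a nonempty finite list of positions $t_{j,\ell}$ and strengths $a_{j,\ell}\in[1,\kappa]$. Any two lines, of the same species or not, are at least $\Delta$ apart. The spectrum is
$$
x_{\boldsymbol\theta,\boldsymbol\nu}=\sum_{j=1}^p\nu_jG_j(\theta_j),\qquad G_j(\theta)=\sum_\ell a_{j,\ell}\,g(\theta,\cdot-t_{j,\ell}).
$$
This is the model of [1] with $\eta_{j,\ell}=a_{j,\ell}\nu_j$. The catalog is known, while $\boldsymbol\theta\in(0,2]^p$ and $\boldsymbol\nu\in\mathbb R^p$ are unknown. We write $K=\sum_{j,\ell}a_{j,\ell}$.

With $\|\cdot\|$ the norm of $L^2(\mathbb R)$, the loss is
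$$
\mathcal L(\boldsymbol\theta,\boldsymbol\nu)=\tfrac12\|x_{\boldsymbol\theta,\boldsymbol\nu}-x_{\boldsymbol\theta^\star,\boldsymbol\nu^\star}\|^2 .
$$
Up to normalization, it is the limit of the sampled loss as the number of samples, and then the window, tend to infinity. All results concern this limit. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## II. Main Results

### A. Strong Basins of Attraction

Let $\mathcal B_\varepsilon$ be the set where $\|\boldsymbol\theta-\boldsymbol\theta^\star\|_\infty+\|\boldsymbol\nu-\boldsymbol\nu^\star\|_\infty<\varepsilon$. As in [1], it is a *strong basin of attraction* with constants $0<\xi\le\gamma$ if $\xi\boldsymbol I\preceq\nabla^2\mathcal L\preceq\gamma\boldsymbol I$ on it. For $\boldsymbol\theta^\star,\boldsymbol\nu^\star\in[\frac12,\frac32]^p$, we denote by $\varepsilon^\star$ the supremum of the radii $\varepsilon\le\frac14$ with this property.

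### B. The Octave Count

Our bounds depend on the catalog through $\Delta$ and the *octave count*
$$
q=p\lceil\log_2\kappa\rceil .
$$
Splitting each species into groups of lines whose strengths agree within a factor two produces at most $q$ groups. The discrepancy between two parameter pairs is measured by
$$
\mathsf d=\max_j\big\{|\nu_j-\nu_j'|+|\nu_j|\,|\theta_j-\theta_j'|\big\}.
$$

### C. Main Result Statement

**Theorem 1.** *Assume $q\Delta\le1$. For every catalog, all $\boldsymbol\theta,\boldsymbol\theta'\in(0,2]^p$ and all $\boldsymbol\nu,\boldsymbol\nu'\in\mathbb R^p$,*
$$
\|x_{\boldsymbol\theta,\boldsymbol\nu}-x_{\boldsymbol\theta',\boldsymbol\nu'}\|\ge\sigma\,\mathsf d,\qquad \sigma=\exp\Big(-C\sqrt{q\log q/\Delta}\Big).
$$

**Corollary 1.** *If in addition $\boldsymbol\theta^\star,\boldsymbol\nu^\star\in[\frac12,\frac32]^p$, then $\mathcal B_\varepsilon$ is a strong basin of attraction with*
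$$
\varepsilon=c\sigma^2/K^2,\qquad\xi=\sigma^2/(64p),\qquad\gamma=CK^2 .
$$

**Theorem 2.** *There is an absolute constant $c_0>0$ such that, if $q\Delta\le c_0$, some catalog with at most $\sqrt{q/\Delta}$ lines has both of the following properties.*

1. *There is $\boldsymbol u\in\mathbb R^p$ with $\|\boldsymbol u\|_\infty=1$ and $\|x_{\boldsymbol 1,\boldsymbol u}\|\le\exp(-c\sqrt{q/\Delta})$.*
2. *For $\boldsymbol\theta^\star=\boldsymbol\nu^\star=\boldsymbol1$, one has $\varepsilon^\star\le\exp(-c\sqrt{q/\Delta})$.*

Let $q\Delta\le c_0$. Since $\kappa\le2^q$, a catalog with at most $\exp\sqrt{q/\Delta}$ lines has $K\le\exp(2\sqrt{q/\Delta})$. Over these catalogs and the ground truths of Corollary 1, it follows that
$$
c\sqrt{q/\Delta}\ \le\ \sup\,\log\frac1{\varepsilon^\star}\ \le\ C\sqrt{q\log q/\Delta}.
$$

In comparison, with free amplitudes, a perturbation of unit $\ell_1$-norm can change the spectrum by less than $2^{-\lfloor1/\Delta\rfloor}$. This is (11) below for equispaced nodes. The gain from knowing the strengths is therefore substantial whenever $q\log q\ll1/\Delta$.

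## III. Proof of Theorem 1

We build an analytic test function that isolates the leftmost line of one group. Its zeros are weighted Fekete points (see [10]), viewed as repelling particles on horizontal rays. A weak field pushes the particles to the left, and at most $2q$ ray endpoints bear the total force. This compresses two particles together, and dividing out their zeros produces a sharp peak. The force balance was suggested by the $J$-integral of fracture mechanics [11]. No result of [10] or [11] is needed.

### A. Reduction

Convolve the difference of the two spectra with $g(2,\cdot)$, which adds 2 to every width. Call the result $f_0$, and set $f=\Delta f_0(\Delta\,\cdot)$. Neither step increases the norm. The lines of $f$ are 1-separated, and their widths lie in $[R,2R]$, where $R=2/\Delta\ge2q\ge4$.

Split the species by octave, and move the powers of two into the coefficients. With $j$ now indexing the at most $q$ nonempty groups,
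$$
f=\sum_{j,\ell}a_{j,\ell}\big[\alpha_j\,g(y_j,\cdot-t_{j,\ell})+\beta_j\,g(y_j',\cdot-t_{j,\ell})\big],\qquad a_{j,\ell}\in[1,2].
$$
We order the two terms so that $|\alpha_j|\ge|\beta_j|$. Put $d_j=|y_j-y_j'|$ and
$$
\omega_j=|\alpha_j+\beta_j|+|\alpha_j|\min(1,d_j),\qquad \omega_j'=|\beta_j|\min(1,d_j)\le\omega_j .
$$
Then $\max_j\omega_j\ge\mathsf d/2$, and we may assume $\mathsf d>0$. Groups with $\omega_j=0$ contribute nothing and are dropped. Let $\tau_j$ be the leftmost position in group $j$. By homogeneity and translation, assume $\max_j\omega_j=\omega_1=1$ and $\tau_1=0$. With $\Lambda=1+\log q$, it suffices to prove
$$
\|f\|\ge c\exp\big(-C\sqrt{Rq\Lambda}\big).\tag{1}
$$

Let $Q$ be a rational function that vanishes at infinity and has no pole in the closed upper half-plane. The Poisson formula gives
$$
\int_{\mathbb R}Qf=\sum_{j,\ell}a_{j,\ell}\,T_{j,\ell}Q,\qquad T_{j,\ell}Q=\alpha_jQ(t_{j,\ell}+iy_j)+\beta_jQ(t_{j,\ell}+iy_j').\tag{2}
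$$

### B. The Equilibrium Configuration

Give group $j$ a *main ray* $[\tau_j,\infty)+iy_j$ of weight $\omega_j$. If $\omega_j'>0$, also give it a *second ray* $[\tau_j,\infty)+iy_j'$ of weight $\omega_j'$. Overlapping rays are treated as distinct copies.

Let $\Gamma\ge4$ be an absolute constant, fixed at the end of Subsection D. Until then, no constant $c$ or $C$ depends on $\Gamma$. Let $D$ be the diameter of the set of line positions, and set
$$
M=232\,\Gamma q\Lambda,\qquad\epsilon=M/m .
$$
Here the integer $m\ge4q$ is so large that $\epsilon(D+1)\le1$. On a ray of weight $\omega$, define
$$
W(z)=\omega^{1/5}e^{-\epsilon\operatorname{Re}z}\le e\,\omega^{1/5}.
$$

Let $b_\zeta(z)=(z-\zeta)/(z-\bar\zeta)$. Choose *particles* $\zeta_1,\dots,\zeta_m$ on the rays to maximize
$$
\prod_kW(\zeta_k)\prod_{k<l}|b_{\zeta_k}(\zeta_l)| .
$$
This function is continuous and vanishes at infinity, so a maximizer exists. Its particles are distinct points. A particle is *pinned* if it lies at the endpoint of its ray, and *free* otherwise. At most $2q$ particles are pinned.

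For $z=t+iy$ in the closed upper half-plane, define
$$
\phi(z,\zeta)=\partial_t\log|b_\zeta(z)|=\operatorname{Re}(z-\zeta)\Big(\frac1{|z-\zeta|^2}-\frac1{|z-\bar\zeta|^2}\Big).
$$
This kernel is antisymmetric, has the sign of $\operatorname{Re}(z-\zeta)$, and satisfies $|\phi|\le1/|z-\zeta|$. It is harmonic in $z\ne\zeta$, and vanishes on $\mathbb R$ and at infinity. Optimality gives
$$
F_k:=\sum_{l\ne k}\phi(\zeta_k,\zeta_l)\le\epsilon,\quad\text{with equality if $\zeta_k$ is free.}\tag{3}
$$

Number the particles so that $\zeta_1,\zeta_2$ is a closest pair, and put
$$
\delta=\min(1,|\zeta_1-\zeta_2|),\qquad B=\prod_{k\ge2}b_{\zeta_k},\qquad\mu=W(\zeta_1)|B(\zeta_1)| .
$$
Let $U$ be the set of points of the closed upper half-plane at distance at least $\delta/4$ from every particle.

**Lemma 1.** *On every ray, $W|B|\le\mu$. Moreover, $\mu\ge e^{-S}$ with $S=\sqrt{8\pi RM}$.*

*Proof.* The first claim holds because moving $\zeta_1$ cannot increase the product. For the second, suppose $\mu=e^{-s}$ with $s>0$. On the main ray of group 1, we have $-\log|B(t+iy_1)|\ge s-\epsilon t$. Each function $-\log|b_\zeta(t+iy_1)|$ is nonnegative, with integral $2\pi\min(y_1,\operatorname{Im}\zeta)\le4\pi R$ over $\mathbb R$. Integrating over $[0,s/\epsilon]$ gives $s^2/(2\epsilon)\le4\pi Rm$, so $s\le S$. ∎

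**Lemma 2.** *One has $1/\delta\ge\Gamma\Lambda$, and hence $\delta=|\zeta_1-\zeta_2|$ and $M\le232q/\delta$. With $\lambda=100/\delta$,*
$$
|B(z+t)|\le e^{\lambda|t|}|B(z)|\qquad(z\in U,\ t\in\mathbb R).\tag{4}
$$

*Proof.* Let $H$ and $P$ be the sums of $\phi(\cdot,\zeta)$ over the free and the pinned particles, respectively. Put $\lambda_0=1/\delta+\Lambda$. The pinned particles have at most $q$ abscissae, which are 1-separated and each used at most twice. At distance at least $\delta/4$ from the pinned particles, therefore,
$$
|P|\le16/\delta+4\Lambda\le16\lambda_0 .
$$

Remove from the closed half-plane the open discs of radius $\delta/4$ about the free particles. Let $H^*$ be the maximum of $|H|$ on what remains. By the maximum principle, it is attained at a point $z^*$ with $|z^*-\zeta|=\delta/4$ for some free $\zeta$. Choose a sign $s$ with $sH(z^*)=H^*$, and set
$$
v=H^*+4/\delta-s\big(H-\phi(\cdot,\zeta)\big).
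$$
This function is harmonic for $|z-\zeta|<\delta$. It is nonnegative on the circle $|z-\zeta|=3\delta/4$, which avoids the removed discs, and hence inside that circle. Harnack's inequality gives $v(\zeta)\le2v(z^*)\le16/\delta$. By (3), the value of $H-\phi(\cdot,\zeta)$ at $\zeta$ is $\epsilon-P(\zeta)$. Thus
$$
H^*\le12/\delta+|\epsilon-P(\zeta)|\le29\lambda_0 .
$$

Now sum (3) over the free particles. Their mutual forces cancel, so
$$
\frac M2\le(m-2q)\epsilon\le\sum_{\zeta_k\text{ free}}F_k=-\sum_{\zeta\text{ pinned}}H(\zeta)\le58q\lambda_0 .
$$
Hence $\lambda_0\ge2\Gamma\Lambda$, which gives $1/\delta\ge\Gamma\Lambda$ and $\lambda_0\le2/\delta$.

It follows that $|\partial_t\log|B||\le45\lambda_0+4/\delta\le94/\delta$ on $U$. In the disc of radius $\delta/4$ about $\zeta_k$, remove the factor $b_{\zeta_k}$ from $B$ if it is present. By the maximum principle, the remaining product obeys the same derivative bound with $98/\delta$. On a horizontal chord of that disc, $|b_{\zeta_k}|$ has equal values at the two ends and smaller values between them. Integrating from $z$ to $z+t$ proves (4). ∎

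### C. Bounds near the Rays

The two terms of $T_{j,\ell}$ may nearly cancel and act as a derivative. We therefore need to control $B$ in a complex neighborhood of each ray.

**Lemma 3.** *Let $z\in U$ with $\operatorname{Im}z\in[R,2R]$, and let $1\le\rho\le R/2$. For $|w|\le\rho$,*
$$
\log|B(z+w)/B(z)|\le Cq\sqrt{M\rho}\,\log(\rho/\delta).
$$

*Proof.* We first count particles. For real $t$, summing (3) over the particles to the right of $t$ gives
$$
\sum_{\operatorname{Re}\zeta_l\le t<\operatorname{Re}\zeta_k}\phi(\zeta_k,\zeta_l)\le M,
$$
and every term is nonnegative. Suppose a segment of length $L\in[1,2R]$, on a ray of height $y$, carries $n$ particles. Keep only their pairs, and integrate in $t$ along the segment. A pair at distance $s$ contributes $4y^2/(s^2+4y^2)\ge\frac12$. Thus $n(n-1)/4\le ML$, so
$$
n\le3\sqrt{ML}.\tag{5}
$$

For every particle $\zeta$,
$$
\Big|\frac{b_\zeta(z+w)}{b_\zeta(z)}-1\Big|=\frac{2|w|\operatorname{Im}\zeta}{|z-\zeta|\,|z+w-\bar\zeta|}\le\frac{6\rho}{|z-\zeta|}\min\Big(1,\frac R{|z-\zeta|}\Big).
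$$
Sort the particles of one ray by $s=|\operatorname{Re}(z-\zeta)|$, and apply (5). Their contributions to the logarithm are at most:

- $C\sqrt{M\rho}\log(\rho/\delta)$ from $s\le\rho$, since $|z-\zeta|\ge\delta/4$;
- $C2^{-k/2}\sqrt{M\rho}$ from $2^k\rho<s\le2^{k+1}\rho$, for each $k\ge0$ with $2^k\rho\le R$;
- $Ck^{-2}\rho\sqrt{M/R}$ from $kR<s\le(k+1)R$, for each $k\ge1$.

Summing over $k$ and over the at most $2q$ rays proves the lemma. ∎

**Lemma 4.** *Let $r=\delta^2$. If $z$ lies on a ray, then $|B|\le C\mu/W(z)$ on the disc of radius $r$ about $z$.*

*Proof.* Every horizontal segment of length $\delta/2$ in the half-plane meets $U$. Choose $z_1\in U\cap[z,z+\delta/2]$. For $|y|\le R$, define
$$
u(w)=\log\frac{W(z_1)|B(z_1+w)|}{\mu},\qquad\psi(y)=\sup_{t\in\mathbb R}\{u(t+iy)-\lambda|t|\}.
$$
Lemma 1 and (4) give $u(0)\le0$ and $\psi(0)\le0$. Since $|B|\le1$, we also have $u\le S+1$.

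The function $u$ is subharmonic and bounded above on the strip between the heights $0$ and $2y$, for $0<|y|\le R/2$. Harmonic measure from $t+iy$ gives mass $\frac12$ to each edge, and its abscissa has mean $t$ and variance $y^2$. Therefore
$$
u(t+iy)\le\tfrac12\psi(0)+\tfrac12\psi(2y)+\lambda(|t|+|y|),
$$
and so
$$
\frac{\psi(y)}{|y|}\le\frac{\psi(2y)}{2|y|}+\lambda .\tag{6}
$$

Let $Y=\min(q^3,R/4)\ge1$. We claim that
$$
\psi(y)\le C\delta^{-2}Y\qquad(|y|\le Y).\tag{7}
$$
If $Y=R/4$, this follows from $u\le S+1$, since $S\le C\sqrt{Rq/\delta}$ and $q\le R$. Otherwise $Y=q^3$. Choose $t\in[0,\delta/2]$ with $z_1+t+iy\in U$. By (4), and Lemma 3 with $\rho=2Y$,
$$
\psi(y)\le u(t+iy)+50\le Cq\sqrt{MY}\log(2Y/\delta)+50\le C\delta^{-3/2}Y .
$$
The last step uses $M\le232q/\delta$ and $\log q\le1/\delta$. This proves (7).

For $0<|y|\le r$, iterate (6) until the modulus of the height lies in $(Y/2,Y]$. Then (7) yields
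$$
\psi(y)\le|y|\big(C\delta^{-2}+\lambda\log_2(Y/|y|)\big)\le C+100\,\delta\log_2(q^3/\delta^2)\le C .
$$
Hence $u(t+iy)\le C$ for $|t|\le\delta$ and $|y|\le r$. This rectangle, translated by $z_1$, contains the required disc. Since $W(z_1)\ge W(z)/e$, the lemma follows. ∎

### D. The Test Functions

Suppose $\zeta_1$ lies on a ray of weight $\omega_*$ that belongs to group $j_*$. Let $s=\operatorname{Re}\zeta_1-\tau_{j_*}\ge0$. The point $z_*=\zeta_1-s$ is one of the two evaluation points of the leftmost line of that group. Call the other one $z_*'$, and write $T,\alpha,\beta,d$ for the functional and parameters of this line. Define
$$
Q_0(z)=\Big(\frac{B(z+s)}{B(\zeta_1)}\cdot\frac{\zeta_1-\zeta_2}{z+s-\zeta_2}\Big)^5,\qquad Q_1(z)=\frac{z-z_*'}{1+d}\,Q_0(z).
$$
Both are admissible in (2), because $B(\zeta_2)=0$. They satisfy $Q_0(z_*)=1$ and $|Q_1(z)|\le(1+|z-z_*|)|Q_0(z)|$.

On $\mathbb R$ we have $|B|=1$, and Lemma 1 gives $1/|B(\zeta_1)|\le e^{S+1}\omega_*^{1/5}$. Consequently,
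$$
\|Q_0\|+\|Q_1\|\le Ce^{5S}\omega_*\delta^5 .\tag{8}
$$

*The other lines.* Consider any other line $(j,\ell)$, at distance $\rho=|t_{j,\ell}-\tau_{j_*}|\ge1$. Let $z$ be an evaluation point of this line, on a ray of weight $\omega$. Since $s\ge0$, the point $z+s$ is on the same ray, and
$$
W(\zeta_1)/W(z+s)\le e(\omega_*/\omega)^{1/5}.
$$
By Lemma 4, each $Q\in\{Q_0,Q_1\}$ satisfies $|Q|\le E/\omega$ on the disc of radius $r$ about $z$, where $E=C\omega_*\delta^5\rho^{-4}$.

If $d_j\le r/2$, Cauchy's estimate on the disc of the main ray gives
$$
|T_{j,\ell}Q|\le\big(|\alpha_j+\beta_j|+2|\beta_j|d_j/r\big)E/\omega_j\le2E/r .
$$
If $d_j>r/2$, bounding the two terms separately gives $|T_{j,\ell}Q|\le2E/\min(1,d_j)\le4E/r$. The lines are 1-separated, so
$$
\sum_{\text{other lines}}a_{j,\ell}|T_{j,\ell}Q|\le C\omega_*\delta^3 .\tag{9}
$$

*The isolated line.* We claim that
$$
\max(|TQ_0|,|TQ_1|)\ge c\,\omega_*\delta^2 .\tag{10}
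$$
If $\zeta_1$ is on a second ray, then $|TQ_1|=|\beta|d/(1+d)\ge\omega_*/2$, which suffices. If it is on a main ray, then $|TQ_1|\ge|\alpha|\min(1,d)/2$, and there are two cases.

- If $d>r/2$, then (10) follows from $\omega_*\le3|\alpha|$.
- If $d\le r/2$, Lemma 4 and $r\le\delta/2$ give $|Q_0|\le C$ on the disc of radius $r$ about $z_*$. Cauchy's estimate gives $|\alpha+\beta|\le|TQ_0|+C|\alpha|d/r$. Thus $\omega_*\le|TQ_0|+C|TQ_1|/r$, which implies (10).

Since $\delta\le1/\Gamma$, we can fix $\Gamma$ so that the bound in (9) is at most half the bound in (10). Apply (2) to the test function that attains the maximum in (10). The Cauchy–Schwarz inequality and (8) give
$$
\|f\|\ge c\,\delta^{-3}e^{-5S}\ge c\,e^{-5S}.
$$
As $S\le C\sqrt{Rq\Lambda}$, this proves (1) and Theorem 1. ∎

### E. Proof of Corollary 1

On $\mathcal B_{1/4}$, every parameter lies in $[\frac14,\frac74]$. Write $\mathrm Dx$ and $\mathrm D^2x$ for the derivatives of the spectrum with respect to $(\boldsymbol\theta,\boldsymbol\nu)$. Letting the two parameter pairs of Theorem 1 approach each other gives $\|\mathrm Dx[\boldsymbol v]\|\ge\sigma\|\boldsymbol v\|_\infty/4$.

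The triangle inequality gives
$$
\|\mathrm Dx[\boldsymbol v]\|\le CK\|\boldsymbol v\|_\infty,\qquad\|\mathrm D^2x[\boldsymbol v,\boldsymbol v]\|\le CK\|\boldsymbol v\|_\infty^2 .
$$
In particular, the residual has norm at most $CK\varepsilon$ on $\mathcal B_\varepsilon$. There,
$$
\big(\sigma^2/16-CK^2\varepsilon\big)\|\boldsymbol v\|_\infty^2\le\boldsymbol v^\top\nabla^2\mathcal L\,\boldsymbol v\le CK^2\|\boldsymbol v\|_\infty^2 .
$$
Take $\varepsilon=c\sigma^2/K^2$ and use $\|\boldsymbol v\|_2^2\le2p\|\boldsymbol v\|_\infty^2$. ∎

## IV. Proof of Theorem 2

For distinct nodes $t_0,\dots,t_m\in[-\frac12,\frac12]$, let $w_k$ be proportional to the barycentric weight $1/\prod_{l\ne k}(t_k-t_l)$. Then $\sum_kw_kt_k^n=0$ for $0\le n<m$. With $z=t-i$, this gives
$$
\sum_kw_k\,g(1,t-t_k)=\frac1\pi\operatorname{Im}\sum_k\frac{w_k}{z-t_k}=\frac1\pi\operatorname{Im}\sum_k\frac{w_kt_k^m}{z^m(z-t_k)} .
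$$
Since $|z|\ge1$,
$$
\Big\|\sum_kw_k\,g(1,\cdot-t_k)\Big\|\le2^{-m}\|\boldsymbol w\|_1 .\tag{11}
$$
We need many separated nodes whose weights occupy few octaves. Chebyshev nodes have nearly equal weights but crowd at the ends, so we spread the outer ones.

**Lemma 5.** *For integers $J\ge1$ and $m\ge4J$, there are $m+1$ nodes in $[-\frac12,\frac12]$ with gaps at least $J/(2m^2)$ and*
$$
\max_k|w_k|\big/\min_k|w_k|\le2e^{C_1(J-1)},
$$
*where $C_1$ is an absolute constant.*

*Proof.* The weights of the points $s_k=\cos(k\pi/m)$ have equal moduli, except that the two end weights are halved [12]. The gaps increase toward the middle, and $h=s_{J-1}-s_J$ lies in $[2J/m^2,10J/m^2]$.

Enlarge the first $J-1$ and last $J-1$ gaps to $h$, keeping the central nodes fixed. The new nodes satisfy $|\tilde s_k|\le1+Jh<2$, and we set $t_k=\tilde s_k/4$. It remains to control
$$
\Pi_k=\prod_{l\ne k}\frac{\tilde s_k-\tilde s_l}{s_k-s_l}\ge1 .
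$$
If $J=1$, then $\Pi_k=1$. It therefore suffices to show $\Pi_k\le e^{CJ}$.

The changes at the first end increase $|s_k-s_l|$ by at most $hn_{kl}$, where $n_{kl}=|\min(k,J)-\min(l,J)|$. If $n_{kl}\ne0$, then $k+l\le5m/4$, and
$$
|s_k-s_l|=2\sin\frac{(k+l)\pi}{2m}\sin\frac{|k-l|\pi}{2m}\ge\frac{|k^2-l^2|}{m^2}.
$$
The other end is symmetric, and $1+a+b\le(1+a)(1+b)$ for $a,b\ge0$. So it suffices to bound, for every $k$,
$$
\prod_{l\ne k}\Big(1+\frac{10Jn_{kl}}{|k^2-l^2|}\Big).
$$
For $l\le2J$, the factor is at most $1+10J/\max(l,1)$. These factors multiply to at most $(1+10J)\binom{12J}{2J}$. For $l>2J$, the factor differs from 1 only if $k<J$, and it is then at most $1+14J^2/l^2$. These factors multiply to at most $e^{7J}$. ∎

*The catalog.* Note that $\kappa^{\lfloor p/2\rfloor}\ge\max(2,2^{q/6})$. For a small absolute constant $c_1$, the choice $J=\lceil c_1q\rceil\le q$ therefore gives
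$$
2e^{C_1(J-1)}\le\kappa^{\lfloor p/2\rfloor}.
$$
Set $m=\lfloor\sqrt{J/(2\Delta)}\rfloor$. Taking $c_0$ small makes $m/J$ exceed any prescribed constant, and $m\ge c\sqrt{q/\Delta}$. The nodes of Lemma 5 are $\Delta$-separated. With the normalization $\min_k|w_k|=1$,
$$
\|\boldsymbol w\|_1\le2(m+1)e^{C_1J}\le1.1^m .
$$

For each node, choose an integer $0\le n<\lfloor p/2\rfloor$ with $\kappa^n\le|w_k|\le\kappa^{n+1}$. Assign the node to the species labeled $(\operatorname{sign}w_k,n)$, with strength $|w_k|\kappa^{-n}$. Give each unused species one distant line of strength 1. The catalog has at most $m+1+p\le\sqrt{q/\Delta}$ lines.

The sum in (11) is the spectrum with coefficient $\pm\kappa^n$ on each used species $(\pm,n)$, and zero on the others. Divide these coefficients by their largest modulus, which is at least 1, to obtain $\boldsymbol u$. Then $f=x_{\boldsymbol1,\boldsymbol u}$ satisfies $\|f\|\le0.55^m$. This proves the first property.

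*The basin.* Choose $j$ with $|u_j|=1$. Let $G,G',G''$ be $G_j$ and its first two derivatives at $\theta=1$. Their norms are at most $C\,1.1^m$. The lines of this species are within distance 1 of each other, and $\partial_\theta g(2,t)<0$ for $|t|\le1$. Hence
$$
\langle G,G'\rangle=\sum_{\ell,\ell'}a_{j,\ell}\,a_{j,\ell'}\,\partial_\theta g(2,t_{j,\ell}-t_{j,\ell'})\le-\frac1{4\pi}.
$$

At the point $(\boldsymbol1,\boldsymbol1+s\boldsymbol e_j)$ with $0<s<\frac14$, the residual is $sG$. In the directions $(\boldsymbol0,\boldsymbol u)$ and $(\boldsymbol e_j,\boldsymbol0)$, the Hessian has entries
$$
\begin{aligned}
H_{11}&=\|f\|^2,\\
H_{12}&=(1+s)\langle f,G'\rangle+su_j\langle G,G'\rangle,\\
H_{22}&=(1+s)^2\|G'\|^2+s(1+s)\langle G,G''\rangle .
\end{aligned}
$$
Positive semidefiniteness requires $H_{12}^2\le H_{11}H_{22}$, and therefore $s/(4\pi)\le C\,1.1^m\|f\|$. Thus $\varepsilon^\star\le C\,0.605^m$, which proves the second property. ∎

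## V. Application to Laser-induced Breakdown Spectroscopy

### A. Measurement Noise

Let $q\Delta\le c_0$, and suppose the spectrum is perturbed by noise of norm at most $\varrho$. By Theorem 1, any admissible parameters that fit the data at least as well as the truth have concentration errors at most $2\varrho/\sigma$.

Conversely, take the catalog of Theorem 2 and $\varrho=\exp(-c\sqrt{q/\Delta})$. The observation $x_{\boldsymbol1,\boldsymbol1}$ is compatible with both positive concentration vectors $\boldsymbol1\pm\boldsymbol u/2$. Every estimator errs by at least $\frac12$ on one of them, even when the widths are known.

### B. Instrumental Broadening

A Gaussian instrument response changes the power $\frac12$ into $\frac23$. Let $\Xi$ be the convolution with Fourier multiplier $e^{-s^2}$.

**Corollary 2.** *Let $q\Delta\le c_0$, and consider catalogs with $\log K\le(q/\Delta)^{2/3}$. For each of them, and all parameters in $[\frac12,\frac32]$,*
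$$
\|\Xi(x_{\boldsymbol\theta,\boldsymbol\nu}-x_{\boldsymbol\theta',\boldsymbol\nu'})\|\ge\exp\big(-C(q\log q/\Delta)^{2/3}\big)\,\mathsf d .
$$
*For one of them, some $\boldsymbol u$ with $\|\boldsymbol u\|_\infty=1$ has $\|\Xi x_{\boldsymbol1,\boldsymbol u}\|\le\exp(-c(q/\Delta)^{2/3})$.*

*Proof.* Let $f$ be the difference of the spectra, let $\Omega=(q\log q/\Delta)^{1/3}$, and let $h\ge2$. After the axis is contracted by the factor $h$, the signal $f*g(h,\cdot)$ has widths at most 2 and separation $\Delta/h$. Theorem 1 and a split of the frequencies at $|s|=\Omega$ give
$$
h^{-3/2}e^{-C\sqrt{h\Omega^3}}\,\mathsf d\le\|f*g(h,\cdot)\|\le e^{\Omega^2}\|\Xi f\|+e^{-h\Omega}\|f\| .
$$
Here $\|f\|\le CK\mathsf d\le Ce^{2\Omega^2}\mathsf d$. If $h$ is a large constant multiple of $\Omega$, the last term is at most half the left side. This proves the first claim.

For the second, repeat the construction of Section IV with $m=\lfloor(J/(2\Delta))^{2/3}\rfloor$ and the nodes $\sqrt m\,t_k$. They are $\Delta$-separated, and $K\le1.1^m+p$ meets the hypothesis. The vanishing moments give
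$$
e^{-s^2/2}\Big|\sum_kw_ke^{-is\sqrt m\,t_k}\Big|\le\|\boldsymbol w\|_1\frac{(\sqrt m|s|/2)^m}{m!}e^{-s^2/2}\le\Big(\frac{1.1\sqrt e}2\Big)^m\le0.91^m .
$$
Multiply by the remaining factor $e^{-s^2/2-|s|}$ and apply Plancherel's theorem. ∎

## VI. Conclusion

For continuously observed Lorentz lines with known strengths and $q\Delta\le c_0$, the worst-case loss of stability is exponential in $\sqrt{q/\Delta}$, up to a factor $\sqrt{\log q}$ in the exponent. The same holds for the radius of the strong basin of attraction, under the bounds on the parameters and the number of lines stated in Section II. We do not know whether the logarithm can be removed. Explicit sampling requirements, and the effect of errors in the tabulated strengths, also remain open.
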